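\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\theoremstyle{plain}
\newtheorem{alg}{Algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}

\title{A Short Proof for House-Swapping with Objective Indifferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider house-swapping markets in which houses come in identical copies and each agent ranks the house types strictly. A theorem of \citet{st2023} states that such a market has at most one strict core assignment of types, and that their algorithm finds it or detects that there is none. We give a short, self-contained proof. We let the algorithm run without its feasibility check and compare the result with any feasible trade at the first step where the two disagree. This one comparison gives the existence criterion, correctness, and uniqueness together. For preferences given as ranked lists, a plain graph search gives the stated running time $O(|H|^2+|H||I|)$, where $H$ is the set of types and $I$ the set of agents.
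\end{abstract}

\section{Introduction}

In the market of \citet{ss1974}, agents who own one house each trade without money. When preferences over houses are strict, \citet{rp1977} prove that Gale's Top Trading Cycles algorithm (TTC) yields the only strict core allocation.

Once ties are allowed, the strict core can be empty. \citet{qw2004} characterize it recursively, by splitting the market into a top segment and a residual market, and obtain an $O(n^3)$ algorithm for $n$ agents. \citet{sm2026} give a recursive characterization for partial orders. For markets where ties arise only from identical copies, \citet{cf2010} decide in polynomial time whether a competitive equilibrium exists, and \citet{cj2011} give an asymptotically optimal implementation. \citet{st2023} call such ties ``objective indifferences'' and find the strict core with an algorithm on house types. They prove uniqueness again in \citet{st2026}.

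We reprove all four claims of the main theorem of \citet{st2023}. The original proof has an exchange argument for stability and a separate strong induction for uniqueness, and it obtains the running time from topological orderings and the algorithm of \citet{tarjan1972}. Its induction assumes that every feasibility check is passed. As written, it therefore does not show that a failed check implies an empty strict core.

Our simplification is to postpone feasibility. Without its check, the algorithm always assigns a type to every agent, although it may hand out too many copies of some type. One counting lemma compares this assignment with any feasible trade. Applied to a coalition's trade, the lemma shows that the coalition does not block. Applied to a different allocation, it shows where to find a blocking cycle. Failed checks need no separate treatment, and uniqueness needs no argument of its own. Unlike the recursive characterizations, the proof never considers the core of a submarket or reduces blocking coalitions to cycles.

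The ingredients have precedents. Looking at the first step of disagreement is the idea by which \citet{rp1977} show that the TTC allocation weakly dominates every other allocation. Blocking with a cycle inside a segment underlies the characterization of \citet{qw2004}. What we add is the observation that the first comparison holds for every coalition and does not require the algorithm's assignment to be feasible, so that it proves both directions of the theorem.

\section{Model}

A market $(I,H,E,\succsim)$ has finite nonempty sets $I$ of agents and $H$ of house types. Agent $i$ owns one house, of type $E(i)$, and has a linear order $\succsim_i$ on $H$ with strict part $\succ_i$. His favorite type in a nonempty set $R\subseteq H$ is $B_i(R)$.

\begin{defn}
A map $\nu:C\to H$ is \textbf{feasible} for the coalition $C\subseteq I$ if $|\nu^{-1}(h)|=|E^{-1}(h)\cap C|$ for every $h\in H$.\footnote{It is equivalent to require this only for $h\in E(C)$, since those counts already sum to $|C|$.} An \textbf{allocation} is a map that is feasible for $I$.
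\end{defn}

\begin{defn}
A coalition $C$ \textbf{blocks} an allocation $\mu$ with $\nu$ if $\nu$ is feasible for $C$ and $\nu(i)\succsim_i\mu(i)$ for all $i\in C$, strictly for at least one. The \textbf{strict core} is the set of allocations that no coalition blocks.
\end{defn}

\section{Directed Graphs}

Our graphs may have self-loops and parallel arcs. A \textbf{path} follows arcs through distinct vertices and may consist of a single vertex. We say that $v$ \textbf{reaches} $w$ if there is a path from $v$ to $w$. A \textbf{sink component} is a nonempty set of vertices that all reach one another and that no arc leaves. Equivalently, it is a strongly connected component without outgoing arcs.

The following search is folklore; a similar idea appears in the algorithm of Kosaraju and \citet{sharir1981}.

\begin{lem}\label{lem:sink}
A directed graph with $n\geq1$ vertices and $m$ arcs has a sink component, and one can be found in time $O(n+m)$.
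\end{lem}

\begin{proof}
Pick a vertex and delete all vertices that reach it. Repeat on the remaining graph until nothing is left. No arc ever leads from a surviving vertex to a deleted one, since both would have been deleted. Hence, if $v$ is the last vertex picked, every vertex that $v$ reaches in the original graph survived until the last round, and so reaches $v$. The vertices that $v$ reaches thus form a sink component. The deletions are backward searches that together examine each arc once, and one forward search from $v$ lists the component.
\end{proof}

\section{Results}

The algorithm and the theorem below are those of \citet{st2023}.

\begin{alg}[House Top Trading Segments]\label{alg:htts}
Begin with $R_1=H$. At Step $d=1,2,\dots$, form the graph $D_d$ on $R_d$ with an arc $(E(i),B_i(R_d))$ for each agent $i$ such that $E(i)\in R_d$. Choose a sink component $H_d$ of $D_d$, and write $I_d=E^{-1}(H_d)$.
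\begin{enumerate}[label=\alph*.]
\item Give each $i\in I_d$ the type $B_i(R_d)$.
\item Stop if this assignment is not feasible for $I_d$.
\item Put $R_{d+1}=R_d\setminus H_d$. Stop if this set is empty, and otherwise go to Step $d+1$.
\end{enumerate}
\end{alg}

\begin{rem}
By Lemma \ref{lem:sink}, a choice of $H_d$ is always available. Each completed step removes a type, so there are at most $|H|$ steps. We say that the algorithm \textbf{succeeds} if it stops in part c.
\end{rem}

\begin{thm}\label{thm:main}
In every market $(I,H,E,\succsim)$ the following hold, the first three for any choice of sink components.
\begin{enumerate}
\item The strict core is nonempty if and only if Algorithm \ref{alg:htts} succeeds.
\item If the strict core is nonempty, Algorithm \ref{alg:htts} outputs an allocation in it.
\item The strict core contains at most one allocation.
\item With preferences given as ranked lists, Algorithm \ref{alg:htts} can be run in time $O(|H|^2+|H||I|)$.
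\end{enumerate}
\end{thm}

A small market shows both outcomes.

\begin{example}
Agents $1$ and $2$ own type $x$, agent $3$ owns $y$, and agent $4$ owns $z$. Their rankings are
\[
y\succ_1 x\succ_1 z,\qquad z\succ_2 y\succ_2 x,\qquad x\succ_3 y\succ_3 z,\qquad z\succ_4 x\succ_4 y.
\]
Step 1 has $H_1=\{z\}$ and Step 2 has $H_2=\{x,y\}$. The four agents are assigned $(y,y,x,z)$, and the check fails at Step 2. Indeed, agent $4$ alone blocks any allocation that denies him $z$. Any other allocation gives $x$ to agent $1$ or agent $2$, who then blocks by swapping endowments with agent $3$.

If agent $2$ instead ranks $z\succ_2x\succ_2y$, the algorithm succeeds, and $(y,x,x,z)$ is the only strict core allocation.
\end{example}

\subsection{Proof of Theorem \ref{thm:main}}

Fix a run of the algorithm and, if a check fails, continue it to the end with part b ignored. The sets $H_d$ then partition $H$, the sets $I_d$ partition $I$, and part a defines a map $\beta:I\to H$. As no arc leaves $H_d$,
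\[
\beta(i)=B_i(R_d)\in H_d\qquad\text{for all } i\in I_d.
\]
Thus $I_d$ is both the set of owners and the set of recipients of the types in $H_d$, and the check at Step $d$ asks whether $|\beta^{-1}(h)|=|E^{-1}(h)|$ for all $h\in H_d$. So the algorithm succeeds exactly when $\beta$ is an allocation, and then it outputs $\beta$. Claims 1--3 therefore all follow from one statement:
\begin{equation}\label{eq:star}
\text{an allocation $\mu$ is in the strict core if and only if $\mu=\beta$.}\tag{$*$}
\end{equation}

\begin{lem}[First disagreement]\label{lem:first}
Let $\nu$ be feasible for $C$ and differ from $\beta$ somewhere on $C$. Choose $i\in C\cap I_d$ with $\nu(i)\neq\beta(i)$ and $d$ as small as possible. Then $\beta(j)\succsim_j\nu(j)$ for all $j\in C\cap I_d$. In particular, $\beta(i)\succ_i\nu(i)$.
\end{lem}

\begin{proof}
The coalition owns one house of a type outside $R_d$ for each of its members in $I_1\cup\dots\cup I_{d-1}$, and no others. On these members $\nu$ agrees with $\beta$, so each of them receives such a house, and none is left over. Every $j\in C\cap I_d$ therefore has $\nu(j)\in R_d$, and $\beta(j)$ is his favorite type in $R_d$.
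\end{proof}

\begin{proof}[Proof of Claims 1--3]
We prove \eqref{eq:star}. Suppose $\mu=\beta$. If $C$ blocked $\mu$ with $\nu$, then $\nu$ would differ from $\beta$ on $C$, and by Lemma \ref{lem:first} some member would be strictly worse off under $\nu$. So nothing blocks $\mu$.

Suppose $\mu\neq\beta$, and take $d$ and $i$ from Lemma \ref{lem:first} with $C=I$ and $\nu=\mu$. The sink component $H_d$ contains a path $h_1,\dots,h_k$ from $\beta(i)$ to $E(i)$. For each arc $(h_t,h_{t+1})$ choose an agent who gives rise to it, and add agent $i$. These $k$ members of $I_d$ own $h_1,\dots,h_k$, and $\beta$ assigns them $h_2,\dots,h_k,h_1$, so $\beta$ is feasible for them. By the lemma they all weakly prefer $\beta$ to $\mu$, and $i$ does so strictly. They block $\mu$.
\end{proof}

\begin{proof}[Proof of Claim 4]
Keep a pointer to $B_i(R_d)$ in the list of each remaining agent $i$, advancing it past types that have been removed. Pointers never move back, so all advances together cost $O(|H||I|)$. The rest of a step costs $O(|H|+|I|)$: the graph $D_d$ has at most $|H|$ vertices and $|I|$ arcs, Lemma \ref{lem:sink} finds $H_d$, and a tally of owners and recipients performs the check. There are at most $|H|$ steps.
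\end{proof}

\section{Conclusion}

When agents rank house types strictly, the algorithm without its check produces the only candidate for a strict core allocation. The candidate is in the strict core exactly when it respects the supply of each type. Both facts come from examining the first step at which a feasible trade departs from it.

\end{document}
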